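# Exact rates and limit laws for $U$- and $V$-statistics of linear long-memory sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of convergence and the asymptotic distribution of $U$-statistics of arbitrary degree $m$ based on a linear sequence with coefficients $a_s\sim cs^{-\beta}$, $1/2<\beta<1$. The innovations are assumed to have moments of all orders and a polynomially decaying characteristic function. The symmetric kernel only has to be square integrable against some polynomially decaying weight. Unless the kernel is constant almost everywhere, the centered statistic has a limit with a Lebesgue density under one of finitely many explicit scalings, none of which exceeds $n^{m/2}$. The limit is a polynomial in Hermite random variables, joined by one normal variable for critical $\beta$. Its coefficients are sums of multiple Wiener–Itô integrals with respect to a Gaussian field that need not be independent of the Hermite variables. The same holds for $V$-statistics with continuous, polynomially bounded kernels. The proof rests on a variance bound for degenerate kernels that requires no smoothness, and on the strict positivity of the variance in the central limit theorem of Ho and Hsing.

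## 1. Introduction

For independent observations, every non-constant square integrable kernel of degree $m$ gives a $U$-statistic that converges at one of the rates $n^{1/2},\dots,n^{m/2}$ to a non-zero multiple Wiener–Itô integral; see Hoeffding [14], Rubin and Vitale [19] and Dynkin and Mandelbaum [10].

Under long memory, the case $m=1$ was treated by Dobrushin and Major [9], Taqqu [22] and Breuer and Major [4] for Gaussian sequences, and by Avram and Taqqu [1] and Ho and Hsing [12] for linear sequences. Less is known for $m\ge2$. In the Gaussian case, Dehling and Taqqu [7, 8] impose bounded variation conditions on the kernel, Lévy-Leduc *et al.* [16] consider degree two and Hermite rank one or two, and Dehling, Rooch and Wendler [6] use summability or variation conditions. For linear sequences and degree two, Hsing and Wu [15] separate polynomial terms, to be studied case by case, from a remainder that is asymptotically normal at the rate $\sqrt n$, possibly with variance zero; see also Ho and Hsing [13].

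Beutner and Zähle [3] pointed out the lack of a general theorem. They developed a continuous mapping approach for kernels of degree two that are locally of bounded variation. If $\alpha_n$ is the rate of the empirical process, their approach reaches the powers $\alpha_n^i$ that grow polynomially more slowly than $\sqrt n$, in general after subtracting random corrections. They observed that the limit may vanish under several successive scalings, and called this asymptotic degeneracy of type 2. This raises three questions. Is there always a scaling that gives a non-trivial limit? Which scalings occur? What are the limits? In this article we answer them for all degrees and without smoothness of the kernel.

To describe the result, let
$$X_t:=\sum_{s=0}^\infty a_s\varepsilon_{t-s},\qquad t\in\mathbb Z,\tag{1}$$
with i.i.d. innovations $\varepsilon_s$ and distribution function (df) $F$. For $g:\mathbb R^m\to\mathbb R$ put
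$$S_n(g):=\sum_{\substack{1\le t_1,\dots,t_m\le n\\ \text{distinct}}}g(X_{t_1},\dots,X_{t_m}),\qquad U_n(g):=\frac{(n-m)!}{n!}S_n(g).$$
The $V$-statistic $V_n(g)$ is the average over all $n^m$ index vectors. Both statistics estimate $V_g(F):=\int g\,dF^{\otimes m}$.

Let $a_s\sim cs^{-\beta}$ with $c>0$ and $1/2<\beta<1$, and put $K:=\lfloor1/(2\beta-1)\rfloor$. Denote by $A_j$ the Appell polynomials of $F$, and by $c_j(f)$ the $j$th derivative of $y\mapsto\mathbb E[f(X_0+y)]$ at zero. The identity
$$f=\sum_{j=0}^K\frac{c_j(f)}{j!}A_j+Rf\tag{2}$$
defines a remainder $Rf$. Applying (2) in every variable splits $g$ into finitely many components, indexed by $\mathbf j\in\{0,\dots,K,*\}^m$, where $*$ stands for $R$. This refines the Hoeffding decomposition.

Suppose that $\varepsilon_0$ is standardized, has all moments, and has a polynomially decaying characteristic function. Let $g$ be symmetric, not constant almost everywhere, and square integrable against some polynomially decaying weight. We attach an explicit order to each component. If $b_n$ is the largest order among the non-constant components of $g$, then Theorem 4.1 states that
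$$\frac{U_n(g)-V_g(F)}{b_n}\xrightarrow{\ d\ }\sum_{\mathbf j}\theta_{\mathbf j}\,J(g_{\mathbf j})\prod_{i:\,j_i\ne*}Z_{j_i},\tag{3}$$
and that *the limit always has a density*. Here the $\theta_{\mathbf j}$ are constants, $Z_j$ is a Hermite variable (a normal one if $j(2\beta-1)=1$), and $J(g_{\mathbf j})$ is a finite sum of multiple integrals with respect to a Gaussian field. In particular, asymptotic degeneracy ends at the scaling $n^{m/2}$ at the latest. This is false even for $1$-dependent sequences; see Remark 3.7.

There are two main steps. The first is a variance bound of the i.i.d. order for kernels that are left unchanged by $R$ in every variable (Theorem 3.3). For products of smooth functions we prove convergence of moments at a polynomial rate. Interpolation with a crude bound on the joint densities turns this into convergence in the Schwartz space, where one can integrate against rough kernels. The second step shows that the Gaussian field is non-degenerate (Theorem 3.6). Here long memory helps, because a small tilt of many remote innovations shifts the present observations by any prescribed amount.

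The coefficients $c_j$ and the martingale projection technique are those of Ho and Hsing [12] and Wu [23]. Our treatment of the joint convergence of short- and long-memory sums follows Bai and Taqqu [2]. Approximation by product kernels goes back to [19, 10], and Fourier representations of $V$-statistics were used by Zhou [24].

Our moment assumption is stronger than those in [3, 12, 15], and we have not tried to optimize it. Finite variance alone is not enough, since stable limits then appear already for $m=1$; see Surgailis [21].

Section 2 introduces the decomposition and the limit variables. Section 3 deals with degenerate kernels. Section 4 contains the main theorem and examples.

## 2. The notions of $K$-degeneracy and of the order of a component

The following assumption is in force throughout. We write $D:=2\beta-1$ and $K:=\lfloor1/D\rfloor$, and we call the case $KD=1$ *critical*.

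**Assumption 2.1.**

(a) $a_0\ne0$ and $a_s=s^{-\beta}\ell(s)$ for $s\ge1$, where $\beta\in(\frac12,1)$ and $\ell$ is slowly varying and eventually positive. In the critical case, $\ell$ has a limit $\ell_\infty\in(0,\infty)$.

(b) $\mathbb E[\varepsilon_0]=0$, $\mathbb E[\varepsilon_0^2]=1$, and all moments of $\varepsilon_0$ are finite.

(c) $|\varphi(u)|\le C(1+|u|)^{-\delta}$ for some $C,\delta>0$, where $\varphi(u):=\mathbb E[e^{iu\varepsilon_0}]$.

For $x\in\mathbb R^m$ let $w_\lambda(x):=\prod_i(1+|x_i|)^\lambda$. Let $\mathcal H_m$ be the space of measurable $g$ on $\mathbb R^m$ such that
$$\|g\|_{(\lambda)}:=\|g/w_\lambda\|_{L^2(\mathbb R^m)}<\infty$$
for some $\lambda$. We always take $\lambda\ge K+1$. This space contains all polynomially bounded measurable kernels, and also singular ones such as $\log|x_1-x_2|$.

By Lemma 3.1 below, $F$ has a density $p$ in the Schwartz space $\mathcal S(\mathbb R)$, and changing $g$ on a Lebesgue null set does not affect $S_n(g)$ almost surely. For $f\in\mathcal H_1$ the function $f_\infty(y):=\mathbb E[f(X_0+y)]$ is therefore smooth, and
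$$c_j(f):=f_\infty^{(j)}(0)=(-1)^j\int f(x)p^{(j)}(x)\,dx.$$
The Appell polynomials are determined by $A_0=1$ and, for $j\ge1$, by $A_j'=jA_{j-1}$ and $\int A_j\,dF=0$. Hence $c_i(A_j)=j!\,\mathbf 1_{\{i=j\}}$, and the operator $R$ in (2) is a projection that is bounded for $\|\cdot\|_{(\lambda)}$.

We call a kernel *$K$-degenerate* in a given variable if $c_0,\dots,c_K$, applied in this variable, give zero for almost all values of the others. Let $\mathcal H_d^0$ consist of the kernels in $\mathcal H_d$ that are $K$-degenerate in every variable. For $d=0$ we put $\mathcal H_0^0:=\mathbb R$ and $S_n(h):=h$.

Let $\mathbf j\in\{0,\dots,K,*\}^m$ contain $d$ stars. Apply $c_{j_i}/j_i!$ to $g$ in each unstarred variable and $R$ in each starred one, and call the result $g_{\mathbf j}\in\mathcal H_d^0$. Then
$$g=\sum_{\mathbf j}g^{[\mathbf j]},\qquad g^{[\mathbf j]}(x):=g_{\mathbf j}\big((x_i)_{i:\,j_i=*}\big)\prod_{i:\,j_i\ne*}A_{j_i}(x_i),\tag{4}$$
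and $g^{[\mathbf 0]}=V_g(F)$. For polynomially bounded $g$, the components are defined everywhere, and both (4) and their degeneracy hold everywhere.

The *order* of $\mathbf j$ is $b_{n,\mathbf j}:=\prod_ib_{n,j_i}$, where, with $\alpha_n:=n^{\beta-1/2}/\ell(n)$,
$$b_{n,j}:=\begin{cases}\alpha_n^{-j},&jD<1,\\ (n^{-1}\log n)^{1/2},&jD=1,\\ n^{-1/2},&j=*.\end{cases}$$

We turn to the limit variables. Let $W$ be a Gaussian white noise on $\mathbb R$. Put $Z_0:=1$ and, for $0<jD<1$,
$$Z_j:=\int_{\mathbb R^j}'\Big\{\int_0^1\prod_{i=1}^j(v-u_i)_+^{-\beta}\,dv\Big\}W(du_1)\cdots W(du_j),\tag{5}$$
where the prime excludes the diagonals. For $f,\tilde f\in\mathcal H_1^0$ put
$$\Gamma(f,\tilde f):=\sum_{t\in\mathbb Z}\mathbb E[f(X_0)\tilde f(X_t)],\qquad\rho(f):=\sum_{t\ge0}\mathbb E[\varepsilon_0f(X_t)].$$
We shall see in Section 3 that these series converge absolutely, that $\Gamma-\rho\otimes\rho$ is non-negative definite, and that
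$$\Gamma(f,\tilde f)=\int f\tilde f\,dF+\iint f(x)\tilde f(y)\kappa(x,y)\,dx\,dy\tag{6}$$
for some $\kappa\in\mathcal S(\mathbb R^2)$.

Let $G'$ be a centered Gaussian field on $\mathcal H_1^0$ with covariance $\Gamma-\rho\otimes\rho$, independent of $W$. Then
$$G(f):=\rho(f)W([0,1])+G'(f)$$
has covariance $\Gamma$. In the critical case, let $Z_K$ be centered normal, independent of $(W,G')$, with variance
$$\sigma^2:=2K!\Big(\ell_\infty^2\int_0^\infty(v+v^2)^{-\beta}\,dv\Big)^K.$$

For fixed $\lambda$, the elements of $\mathcal H_d^0$ with finite norm form the $d$th Hilbert tensor power of the corresponding subspace of $\mathcal H_1^0$. By (6), $\Gamma$ is represented on this subspace by a bounded operator $B\ge0$. Let $I_d$ be the multiple Wiener–Itô integral with respect to $G$. It maps $f_1\otimes\dots\otimes f_d$ to the Wick product of the $G(f_i)$ and extends to $\mathcal H_d^0$, with
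$$\mathbb E[I_d(h)^2]=d!\,\langle B^{\otimes d}h,h\rangle_{(\lambda)}\tag{7}$$
for symmetric $h$. For such $h$ put $\operatorname{Tr}h:=\iint h(x,y,\cdot)\kappa(x,y)\,dx\,dy$ and
$$J(h):=\sum_{0\le r\le d/2}\frac{d!}{2^rr!(d-2r)!}\,I_{d-2r}(\operatorname{Tr}^rh).\tag{8}$$
Non-symmetric kernels are symmetrized first. For polynomially bounded $h$, define $J^V(h)$ in the same way, with $\operatorname{Tr}h+\int h(x,x,\cdot)\,dF(x)$ in place of $\operatorname{Tr}h$.

Table 1 shows what (3) says for $m=2$ in the non-critical case. The scalings listed have pairwise different exponents, and the slowest one with a non-zero component is the exact rate.

**Table 1.** Scalings and limits of $U_n(g)-V_g(F)$ for degree two and non-critical $\beta$.

| Scaling | Range | Limit |
|---|---|---|
| $\alpha_n^i$ | $1\le i\le2K$ | $\sum_{j+k=i,\ 0\le j,k\le K}g_{(j,k)}Z_jZ_k$ |
| $\sqrt n\,\alpha_n^j$ | $0\le j\le K$ | $2Z_j\,G(g_{(j,*)})$ |
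| $n$ | | $I_2(g_{(*,*)})+\operatorname{Tr}g_{(*,*)}$ |

## 3. $K$-degenerate kernels: Moment bounds, weak limits, and positivity

Let $\mathcal F_s:=\sigma(\varepsilon_r:r\le s)$ and $P_s:=\mathbb E[\,\cdot\,|\mathcal F_s]-\mathbb E[\,\cdot\,|\mathcal F_{s-1}]$. For $t\ge0$ put
$$Y_t:=\sum_{s\ge t}a_s\varepsilon_{t-s},\qquad\tau_t^2:=\sum_{s\ge t}a_s^2,\qquad f_t(y):=\mathbb E[f(y+X_t-Y_t)].$$
Thus $\mathbb E[f(X_t)|\mathcal F_0]=f_t(Y_t)$ and $f_\infty(y)=\mathbb E[f_t(y+Y_t)]$.

For $f\in C^k(\mathbb R)$ let $|f|_{k,\lambda}:=\max_{0\le i\le k}\|f^{(i)}/w_\lambda\|_\infty$. Passing from $f$ to $\mathbb E[f(\cdot+Y)]$ increases this norm at most by the factor $\mathbb E[w_\lambda(Y)]$. The positive constants $C$ and $\eta$ may change from line to line, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$, $2\le q<\infty$.

We use two standard inequalities. For martingale differences $\xi_s$, the inequalities of Burkholder and Minkowski give
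$$\Big\|\sum_s\xi_s\Big\|_q^2\le C\sum_s\|\xi_s\|_q^2.\tag{9}$$
In particular, $\|Y_t\|_q\le C\tau_t$. By the Landau–Kolmogorov inequality, for every $i$ and $\theta\in(0,1)$ there are $i'$ and $C$ such that, on all unit balls $O$ of a given Euclidean space,
$$\|\psi\|_{C^i(O)}\le C\,\|\psi\|_{C^0(O)}^{1-\theta}\,\|\psi\|_{C^{i'}(O)}^{\theta}.\tag{10}$$

### 3.1. Joint densities and projections

**Lemma 3.1.**

(i) *For each $k$, the vectors $(X_{t_1},\dots,X_{t_k})$ with distinct $t_i$ have densities $p_{\mathbf t}$, and these form a bounded subset of $\mathcal S(\mathbb R^k)$.*

(ii) *Given $k$ and $\lambda$, there is $N_0$ with the following property. If $\zeta$ is a linear combination of $N_0$ distinct innovations with non-zero coefficients, then $|\mathbb E[f(\cdot+\zeta)]|_{k,\lambda}\le C_\zeta\|f\|_{(\lambda)}$.*

*Proof.* (i) The characteristic function at $u$ is $\prod_s\varphi(z_s)$, where $z_s:=\sum_iu_ia_{t_i-s}$ and $a_s:=0$ for $s<0$. Its derivatives of each order are bounded uniformly in $\mathbf t$. By (10) it suffices to show that it decays faster than any power of $|u|$, uniformly in $\mathbf t$. By Assumption 2.1(c), this follows from the next claim: for each $M$ there is $c>0$ such that, for all $\mathbf t$ and $|u|=1$, at least $M$ of the $|z_s|$ exceed $c$.

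Suppose the claim fails for some $M$, and take counterexamples with $c\to0$. After passing to a subsequence, relabeling and shifting, we may assume that $u$ converges to a vector $u^*$ with $u^*_1\ne0$, that $t_1=0$, and that each $t_i$ is constant or tends to $\pm\infty$. Let $I$ be the set of $i$ with constant $t_i$. Then $z_s\to\sum_{i\in I}u^*_ia_{t_i-s}$ for every $s$, and fewer than $M$ of these limits are non-zero. So $(a_s)$ eventually satisfies a non-trivial linear recurrence with constant coefficients. A solution of such a recurrence that tends to zero does so exponentially, which contradicts Assumption 2.1(a).

(ii) By Leibniz' rule, the derivatives up to order $L$ of the characteristic function of $\zeta$ are $O(|u|^{-\delta(N_0-L)})$. Take $L>\lambda+1$ and $N_0$ large. Then the density of $\zeta$ and its first $k$ derivatives are continuous and $O(|x|^{-L})$. The Cauchy–Schwarz inequality gives the assertion. $\square$

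In particular, given $k$ and $\lambda$, we have $|f_t|_{k,\lambda}\le C\|f\|_{(\lambda)}$ for all sufficiently large $t$.

**Lemma 3.2.** *Let $k\ge1$, $f\in\mathcal H_1$ and $|f_t|_{k,\lambda}\le1$. The following bounds hold with $C$ independent of $f$ and $t$.*

(i) *If $0\le i\le k$ and $c_j(f)=0$ for $i\le j<k$, then $|f_t^{(i)}(0)|\le C\tau_t^{k-i}$.*

(ii) *If $c_j(f)=0$ for $1\le j<k$, then $\|P_0f(X_t)\|_q\le C|a_t|\tau_t^{k-1}$.*

*Proof.* For $i<k$, Taylor's formula gives
$$c_i(f)=\mathbb E[f_t^{(i)}(Y_t)]=f_t^{(i)}(0)+\sum_{r=1}^{k-i-1}f_t^{(i+r)}(0)\frac{\mathbb E[Y_t^r]}{r!}+O(\tau_t^{k-i}).$$
So (i) follows by downward induction from the trivial case $i=k$.

In the situation of (ii), part (i) and Taylor's formula yield $|f_t'(y)|\le C(\tau_t+|y|)^{k-1}w_\lambda(y)$. Let $Y_t^*$ be $Y_t$ with $\varepsilon_0$ replaced by an independent copy. Then $P_0f(X_t)=\mathbb E[f_t(Y_t)-f_t(Y_t^*)|\mathcal F_0]$. The mean value theorem and Hölder's inequality finish the proof. $\square$

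Take $k=K+1$ and note that $\beta+KD/2=(1+(K+1)D)/2>1$. For $f\in\mathcal H_1^0$ we obtain
$$\|P_0f(X_t)\|_q\le\frac{C|f|_{K+1,\lambda}}{(1+t)^{1+\eta}},\qquad\|P_0f(X_t)\|_2\le\frac{C\|f\|_{(\lambda)}}{(1+t)^{1+\eta}}.\tag{11}$$
The first bound is for $f\in C^{K+1}$. In the second one, small $t$ are covered by $\|f(X_0)\|_2\le C\|f\|_{(\lambda)}$.

Hence $M_s(f):=\sum_{t\ge s}P_sf(X_t)$ defines stationary martingale differences. By orthogonality of the $P_s$, the series for $\Gamma$ and $\rho$ converge absolutely, and
$$\Gamma(f,\tilde f)=\mathbb E[M_0(f)M_0(\tilde f)],\qquad\rho(f)=\mathbb E[\varepsilon_0M_0(f)].\tag{12}$$
This also shows that $\Gamma-\rho\otimes\rho$ is non-negative definite.

### 3.2. A moment bound without smoothness

**Theorem 3.3.**

(i) *Let $k,d\ge0$ and $k+d\ge1$. There is a convergent sequence $(\nu_n)$ in $\mathcal S(\mathbb R^{k+d})$ such that*
$$\mathbb E[S_n(H)]=n^{k+d/2}\int H\nu_n$$
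*whenever $H/w_\lambda$ is integrable for some $\lambda$ and $H$ is $K$-degenerate in its last $d$ variables.*

(ii) *For $h\in\mathcal H_d^0$ we have $\|S_n(h)\|_2\le Cn^{d/2}\|h\|_{(\lambda)}$, with $C$ independent of $h$ and $n$. If $h$ is polynomially bounded, then $\|S_n(h)\|_q=O(n^{d/2})$ for every $q$.*

We first treat products of smooth functions.

**Lemma 3.4.** *Let $H=u_1\otimes\dots\otimes u_{k+d}$, where $|u_i|_{K+1,\lambda}\le1$ and the last $d$ factors are $K$-degenerate. Then $n^{-k-d/2}\mathbb E[S_n(H)]$ converges, and it differs from its limit by at most $Cn^{-\eta}$. The constants do not depend on the $u_i$.*

*Proof.* All bounds below are uniform over functions with bounded norm.

*Step 1.* Let $|f|_{1,\lambda'}\le C$ for some fixed $\lambda'$. By Lemma 3.2(ii), $\|P_0f(X_t)\|_q\le C(1+t)^{-\beta'}$ for a fixed $\beta'\in(\frac12,\beta)$. So (9) gives
$$\|S_n(f)-nc_0(f)\|_q^2\le C\sum_{s\le n}\Big(\sum_{t=s\vee1}^n(1+t-s)^{-\beta'}\Big)^2\le Cn^{3-2\beta'}.\tag{13}$$
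Thus $n^{-1}S_n(f)=c_0(f)+O(n^{-\eta})$ in $L^q$.

*Step 2.* Let $f$ be one of the degenerate factors, and take $\eta<1/2$ in (11). Put $\Delta_n:=S_n(f)-\sum_{s=1}^nM_s(f)$. Then
$$\|P_s\Delta_n\|_q\le\begin{cases}C(n-s+1)^{-\eta},&1\le s\le n,\\ C\min\{(1+|s|)^{-\eta},\,n(1+|s|)^{-1-\eta}\},&s\le0.\end{cases}$$
By (9), $\|\Delta_n\|_q\le Cn^{1/2-\eta}$.

Let $M_s^T(f):=\mathbb E[M_s(f)|\varepsilon_{s-T},\dots,\varepsilon_s]$. These variables are again martingale differences. For $t\ge0$, resampling the innovations before time $-T$ changes $f(X_t)$ by $O(\tau_T)$ in $L^q$. Integrating out these innovations commutes with $P_0$. Therefore
$$\|M_0(f)-M_0^T(f)\|_q\le C\sum_{t\ge0}\min\{(1+t)^{-1-\eta},\tau_T\},$$
which decays polynomially in $T$. After decreasing $\eta$, we get
$$n^{-1/2}\Big\|S_n(f)-\sum_{s=1}^nM_s^T(f)\Big\|_q\le C(n^{-\eta}+T^{-\eta}).\tag{14}$$

Take $T=\lceil n^{1/8}\rceil$. By $T$-dependence, the joint cumulants of order $r\ge3$ of the sums $n^{-1/2}\sum_{s=1}^nM_s^T(u_i)$ are $O(n^{1-r/2}T^{r-1})=O(n^{-1/4})$. Their covariances differ from $\Gamma$ by $O(T^{-\eta})$. With (14) and Hölder's inequality, it follows that each mixed moment of the $n^{-1/2}S_n(u_i)$, $i>k$, equals that of the $G(u_i)$ up to $O(n^{-\eta})$.

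*Step 3.* Möbius inversion over the partitions $\pi$ of $\{1,\dots,k+d\}$ gives
$$S_n(H)=\sum_\pi\prod_{E\in\pi}(-1)^{|E|-1}(|E|-1)!\;S_n\Big(\prod_{i\in E}u_i\Big).\tag{15}$$
Give weight $1$ to the first $k$ indices and weight $1/2$ to the others. Divide the sum belonging to a block $E$ by $n^e$, where $e$ is the total weight of $E$.

If $e=1/2$, the result is one of the sums in Step 2. If $e=1$, it is a constant plus $O(n^{-\eta})$ in $L^q$, by Step 1. If $e>1$, it is $O(n^{-1/2})$ in $L^q$. Taking expectations proves the lemma. $\square$

*Proof of Theorem 3.3.* (i) The adjoint of $R$ is
$$R'\psi=\psi-\sum_{j=0}^K\frac{(-1)^j}{j!}\,p^{(j)}\int A_j\psi.$$
Applied in any one variable, it is continuous on $\mathcal S(\mathbb R^{k+d})$. Put
$$\nu_n:=n^{-k-d/2}\sum_{\mathbf t}(\mathrm{Id}^{\otimes k}\otimes R'^{\otimes d})p_{\mathbf t},$$
where the sum runs over vectors of distinct indices in $\{1,\dots,n\}$. The formula for $\mathbb E[S_n(H)]$ follows from Fubini's theorem.

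Let $e_u(x):=e^{iux}$. The Fourier transform of $\nu_n$ is
$$\hat\nu_n(\xi)=n^{-k-d/2}\,\mathbb E\big[S_n(e_{\xi_1}\otimes\dots\otimes e_{\xi_k}\otimes Re_{\xi_{k+1}}\otimes\dots\otimes Re_{\xi_{k+d}})\big].$$
Both $|e_u|_{K+1,\lambda}$ and $|Re_u|_{K+1,\lambda}$ are at most $C(1+|u|)^{K+1}$. Let $n\le n'\le2n$, put $\psi:=\hat\nu_n-\hat\nu_{n'}$, and let $O$ be the unit ball around $\xi$. Lemma 3.4, applied to real and imaginary parts, gives
$$\|\psi\|_{C^0(O)}\le Cn^{-\eta}(1+|\xi|)^{L_0},\qquad L_0:=(K+1)(k+d).$$
On the other hand, Lemma 3.1(i) and the triangle inequality give, for all $i'$ and $L$,
$$\|\psi\|_{C^{i'}(O)}\le Cn^{d/2}(1+|\xi|)^{-L}.$$
The power of $n$ here depends neither on $i'$ nor on $L$. Fix $\theta>0$ with $(1-\theta)\eta-\theta d/2\ge\eta/2$. Then (10) yields, for all $i$ and $L$,
$$\|\psi\|_{C^i(O)}\le Cn^{-\eta/2}(1+|\xi|)^{L_0-\theta L}.$$
So every Schwartz seminorm of $\psi$ is $O(n^{-\eta/2})$. Summing over dyadic scales shows that $(\hat\nu_n)$, and hence $(\nu_n)$, is a Cauchy sequence in $\mathcal S$.

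(ii) Let $q$ be even. Expand $S_n(h)^q$ and group the terms according to which indices coincide. This gives finitely many sums $S_n(H)$, where $H$ is a product of $q$ copies of $h$. Suppose that $k$ variables of $H$ occur in several copies and $d'$ variables in only one. Then $2k+d'\le qd$, and $H$ is $K$-degenerate in the latter $d'$ variables. By (i), for every $L$,
$$|\mathbb E[S_n(H)]|\le C_L\,n^{qd/2}\int|H|\,w_{-L}.$$
For polynomially bounded $h$, the integral is finite when $L$ is large. For $q=2$ and $L=2\lambda$, it is at most $C\|h\|_{(\lambda)}^2$ by the Cauchy–Schwarz inequality. $\square$

Formula (6) now follows from the identity $S_n(f)S_n(\tilde f)=S_n(f\tilde f)+S_n(f\otimes\tilde f)$, with $\kappa:=\lim\nu_n$ for $k=0$ and $d=2$.

### 3.3. Weak limit theorems

**Theorem 3.5.** *Jointly for $0\le j\le K$ and finitely many kernels $h\in\mathcal H_d^0$ of possibly different degrees $d$,*
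$$\frac{S_n(A_j)}{nb_{n,j}}\xrightarrow{\ d\ }Z_j,\qquad n^{-d/2}S_n(h)\xrightarrow{\ d\ }J(h).$$
*The variables $S_n(A_j)/(nb_{n,j})$ are bounded in every $L^q$.*

*Proof. Step 1: Multilinear forms.* By Avram and Taqqu [1], Theorem 1,
$$A_j(X_t)=j!\sum\prod_{s\ge0}\frac{a_s^{r_s}A^\varepsilon_{r_s}(\varepsilon_{t-s})}{r_s!}.$$
Here the $A^\varepsilon_r$ are the Appell polynomials of $\varepsilon_0$, and the sum runs over all sequences of non-negative integers with $\sum_sr_s=j$. The terms with all $r_s\le1$ contribute to $S_n(A_j)$ the form
$$Q_{n,j}:=\sum_{t=1}^n\ \sum_{s_1,\dots,s_j\text{ distinct}}\ \prod_{i=1}^ja_{t-s_i}\varepsilon_{s_i}.$$

Iterating (9) bounds the $L^q$-norm of a multilinear form in fixed centered polynomials of distinct innovations by a multiple of the $\ell^2$-norm of its coefficients. So $\|Q_{n,j}\|_q\le C\|Q_{n,j}\|_2$. For the same reason, $P_0$ applied to the remaining terms of $A_j(X_t)$ has $L^q$-norm at most
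$$Ca_t^2+C|a_t|\Big(\sum_{s>t}a_s^4\Big)^{1/2}.$$
This is summable in $t$, because $2\beta>1$ and $3\beta-\frac12>1$. Hence $\|S_n(A_j)-Q_{n,j}\|_q=O(\sqrt n)=o(nb_{n,j})$.

Let $0<jD<1$. The coefficients of $Q_{n,j}/(nb_{n,j})$, evaluated at $s_i=\lfloor nu_i\rfloor$ and multiplied by $n^{j/2}$, converge in $L^2(\mathbb R^j)$ to the integrand in (5). Consequently, up to an arbitrarily small $L^2$-error for large $n$, this form is a fixed polynomial in finitely many variables $W_n(I):=n^{-1/2}\sum_{s\in nI}\varepsilon_s$ with bounded intervals $I$. The same polynomial in the $W(I)$ approximates $Z_j$. For these facts see Giraitis, Koul and Surgailis [11], Theorem 4.8.2 and the proof of Proposition 14.3.2, and [2], Section 4.3.

*Step 2: Smooth kernels of degree one.* Consider finitely many $f\in\mathcal H_1^0$ with $|f|_{K+1,\lambda}<\infty$. For fixed $T$, the $W_n(I)$ and the sums $n^{-1/2}\sum_{s=1}^nM_s^T(f)$ are jointly asymptotically normal, by the central limit theorem for $T$-dependent variables. By (12), the limiting covariances tend to those of $(W,G)$ as $T\to\infty$. Together with (14) and Step 1, this proves the theorem for these $f$ in the non-critical case.

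In the critical case we have $K\ge2$, and $Q_{n,K}/\sqrt{n\log n}$ has to be added to the vector. The autocovariance of $(X_t)$ satisfies $\gamma(t)\sim\ell_\infty^2t^{-D}\int_0^\infty(v+v^2)^{-\beta}dv$. Coinciding indices $s_i$ contribute $O(\sum_{t,t',s}a_{t-s}^2a_{t'-s}^2)=O(n)$ to $\sum_{t,t'=1}^n\gamma(t-t')^K$. Therefore
$$\mathbb E[Q_{n,K}^2]=K!\sum_{t,t'=1}^n\gamma(t-t')^K+O(n)\sim\sigma^2n\log n.$$

Split $\{1,\dots,n\}$ into $N$ intervals of nearly equal length, where $N\to\infty$ and $N=o(\log n)$. Retain only those terms of $Q_{n,K}$ in which $t$ and all $s_i$ lie in the same interval. For an interval of length $L$, the discarded terms with $t$ in it have a sum with second moment at most
$$C\sum_{t,t'=1}^L(1+|t-t'|)^{-(K-1)D}(t\vee t')^{-D}\le CL.$$
So the total $L^2$-error is $O(\sqrt{nN})=o(\sqrt{n\log n})$.

Also discard the first $T$ of the $M_s^T(f)$ in each interval, at a negligible cost. The contributions of the intervals to our vector are now independent, and independent of the innovations outside $\{1,\dots,n\}$. Their fourth moments are $O(N^{-2})$, so Lyapunov's theorem applies.

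Finally, $Q_{n,K}$ is uncorrelated with every $\varepsilon_s$. Its coefficients are bounded, and only index vectors in $[s-T,s]^K$ contribute to $\mathbb E[Q_{n,K}M_s^T(f)]$. Its covariance with $\sum_{s=1}^nM_s^T(f)$ is thus $O(n)$, which vanishes after normalization. So $Z_K$ is independent of the other limits.

*Step 3: General kernels.* Let $h=u_1\otimes\dots\otimes u_d$ with factors as in Step 2. By (13) and (15), $n^{-d/2}S_n(h)$ converges, jointly with the other variables, to
$$\sum_{\mathcal M}\ \prod_{\{i,i'\}\in\mathcal M}\Big(-\int u_iu_{i'}\,dF\Big)\prod_{i\text{ unmatched}}G(u_i),$$
where $\mathcal M$ runs over the partial matchings of $\{1,\dots,d\}$. Rewriting the products of the $G(u_i)$ as Wick products adds $\Gamma(u_i,u_{i'})$ to the weight of each pair. By (6), the result is $J(h)$.

Linear combinations of such kernels with $u_i\in R(C_c^\infty(\mathbb R))$ are dense for $\|\cdot\|_{(\lambda)}$. The maps $h\mapsto n^{-d/2}S_n(h)$ are uniformly bounded into $L^2(\mathbb P)$ by Theorem 3.3(ii), and $J$ is bounded by (7). The general case follows by approximation. $\square$

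### 3.4. Positivity of the limiting variance

For $d=1$, the second limit in Theorem 3.5 is a central limit theorem of the kind proved in [12]. Results that need a positive variance in this setting take it as a hypothesis; see, for instance, Cheng and Ho [5]. Under Assumption 2.1 it is automatic for functions of one observation.

**Theorem 3.6.** *If $f\in\mathcal H_1^0$ and $\Gamma(f,f)=0$, then $f=0$ Lebesgue-almost everywhere. Consequently, $\mathbb E[I_d(h)^2]>0$ for every symmetric $h\in\mathcal H_d^0$ that does not vanish almost everywhere.*

We shall twice use the following fact. If $\int_0^\infty|Q(v)|(1+v)^{-\beta}dv<\infty$, then
$$\int_0^\infty Q(v)(v+z)^{-\beta}\,dv=0\ \text{ for all large }z\quad\Longrightarrow\quad Q=0\ \text{ a.e.}\tag{16}$$
To see this, write $(v+z)^{-\beta}$ as a multiple of $\int_0^\infty y^{\beta-1}e^{-(v+z)y}dy$ and apply the uniqueness theorem for Laplace transforms twice.

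*Proof of Theorem 3.6.* By (12) we have $M_0(f)=0$. Hence
$$\sum_{t\ge0}\mathbb E[\Theta f(X_t)]=0\tag{17}$$
for every $\mathcal F_0$-measurable $\Theta\in L^2$ with $\mathbb E[\Theta|\mathcal F_{-1}]=0$.

Choose a bounded function $\xi$ with $\mathbb E[\xi(\varepsilon_0)]=0$ and $\mathbb E[\varepsilon_0\xi(\varepsilon_0)]=1$. Fix $x\in\mathbb R$. For large $N$,
$$L_N:=\prod_{N<r\le2N}\Big(1+\frac{x}{Na_N}\,\xi(\varepsilon_{-r})\Big)$$
is a bounded probability density, because $Na_N\to\infty$. Let $\mathbb E_N$ be the corresponding expectation.

Under $\mathbb E_N$ the innovations are independent, with moments bounded uniformly in $N$. The tilted ones have mean $x/(Na_N)$, and the others keep their law. Consider the contribution $\sum_{N<r\le2N}a_{t+r}\varepsilon_{-r}$ of the tilted innovations to $X_t$. Its moments are bounded uniformly in $N$ and $t\ge0$, and its variance is $O(\tau_N^2)$. As $t/N\to v\in[0,\infty)$, its mean tends to $x\omega(v)$, where
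$$\omega(v):=\int_1^2(v+y)^{-\beta}\,dy>0.$$

*Step 1: $f_\infty\equiv0$.* Fix $z>3$, put $r:=\lfloor zN\rfloor$, and take $\Theta=L_N\varepsilon_0\varepsilon_{-r}$. Let
$$\psi_{N,t}(y):=\mathbb E_N[f(y+X_t-a_t\varepsilon_0-a_{t+r}\varepsilon_{-r})].$$
Since $\varepsilon_0$ and $\varepsilon_{-r}$ are centered, $\mathbb E[\Theta f(X_t)]=a_ta_{t+r}\mu_{N,t}$, where
$$\mu_{N,t}:=\int_0^1\!\!\int_0^1\mathbb E\big[\varepsilon_0^2\varepsilon_{-r}^2\,\psi_{N,t}''(ya_t\varepsilon_0+y'a_{t+r}\varepsilon_{-r})\big]\,dy\,dy'.$$

Fix a large $T$ and let $N>T$. The innovations $\varepsilon_{t-s}$, $0\le s<T$, are not tilted, and at most one of them has been removed in $\psi_{N,t}$. So Lemma 3.1(ii) shows that $|\psi_{N,t}|_{2,\lambda}$, and hence $\mu_{N,t}$, is bounded uniformly in $N$ and $t$.

For $t\ge T$, the function $\psi_{N,t}''$ is an average of shifts of the continuous, polynomially bounded function $f_T''$. As $t/N\to v>0$, the shift converges in law to $Y_T+x\omega(v)$, with bounded moments. Thus $\mu_{N,t}\to f_\infty''(x\omega(v))$.

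Now divide (17) by $Na_N^2$. Any fixed number of initial terms contributes $O(1/(Na_N))$. For the other terms we use Potter's bounds and dominated convergence, and obtain
$$\int_0^\infty v^{-\beta}(v+z)^{-\beta}f_\infty''(x\omega(v))\,dv=0.$$
By (16) and continuity, $f_\infty''(x\omega(v))=0$ for all $v>0$. Since $x$ is arbitrary and $c_0(f)=c_1(f)=0$, we conclude that $f_\infty\equiv0$.

This does not yet give $f=0$, because $\chi(u):=\mathbb E[e^{iuX_0}]$ may have zeros. The remaining steps deal with them.

*Step 2: Translation.* Fix $k$ with $kD>2$, so that $\sum_t\tau_t^k<\infty$. By Step 1, Lemma 3.2(i) with $i=0$ applies to every translate of $f$. For large $t$ this gives
$$|f_t(y)|\le C\tau_t^kw_\lambda(y).\tag{18}$$

Let $\Theta=\prod_{r=0}^{r^*}v_r(\varepsilon_{-r})$, with bounded complex functions $v_r$ and $\mathbb E[v_0(\varepsilon_0)]=0$. Apply (17) to $L_N\Theta$. For fixed $t$,
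$$\mathbb E_N[\Theta f(X_t)]\longrightarrow\mathbb E[\Theta f(X_t+x\omega(0))].$$
To see this, first smooth $f$ by Lemma 3.1(ii), using a fixed set of innovations before time $-r^*$. For large $t$, the term equals $\mathbb E_N[\Theta f_t(Y_t)]$, which is $O(\tau_t^k)$ uniformly in $N$ by (18). Dominated convergence yields
$$\sum_{t\ge0}\mathbb E[\Theta f(X_t+y)]=0\qquad\text{for all }y\in\mathbb R.\tag{19}$$
By (18), the series also converges in the sense of tempered distributions.

*Step 3: Localization in frequency.* Let $\hat f$ be the tempered distribution with $f(y)=\int e^{iuy}\hat f(du)$, and put $\chi_t(u):=\mathbb E[\Theta e^{iuX_t}]$. Step 1 and (19) say that
$$\chi\hat f=0,\qquad\sum_{t\ge0}\chi_t\hat f=0.$$
Suppose that $u_0$ lies in the support of $\hat f$. Then $\chi(u_0)=0$, so $u_0\ne0$.

Choose $t_0\ge1$ such that $\mathbb E[e^{iuY_t}]\ne0$ for $t\ge t_0$ and $|u-u_0|<1$. For these $t$ and $u$,
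$$\chi_t(u)=\chi(u)\,\frac{\mathbb E[\Theta e^{iuY_t}]}{\mathbb E[e^{iuY_t}]},$$
so $\chi_t\hat f$ vanishes on $(u_0-1,u_0+1)$. The smooth function $\sum_{t<t_0}\chi_t$ therefore annihilates $\hat f$ on this interval. It follows that
$$\sum_{t<t_0}\chi_t(u_0)=0\tag{20}$$
for every $\Theta$ as in Step 2, with $t_0$ independent of $\Theta$.

We now construct a $\Theta$ that violates (20). The sequence $(a_r)$ is not eventually periodic. So there are distinct $r_t\ge1$, for $1\le t<t_0$, with $a_{t+r_t}\ne a_{r_t}$. Take $r^*$ larger than $t_0$ and all $r_t$.

For $b\ne b'$, the variables $e^{ib\varepsilon_0}$ and $e^{ib'\varepsilon_0}$ are linearly independent, since otherwise $|\varphi|$ would equal $1$ on $(b-b')\mathbb Z$. Hence we can choose the $v_r$ such that
$$\mathbb E[v_r(\varepsilon_0)e^{iu_0a_r\varepsilon_0}]=1,\qquad\mathbb E[v_0(\varepsilon_0)]=0,\qquad\mathbb E[v_{r_t}(\varepsilon_0)e^{iu_0a_{t+r_t}\varepsilon_0}]=0$$
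for $0\le r\le r^*$ and $1\le t<t_0$. For $r=0$ this uses $u_0a_0\ne0$.

By independence, $\chi_t(u_0)=0$ for $1\le t<t_0$, whereas $\chi_0(u_0)=\mathbb E[e^{iu_0Y_{r^*+1}}]\ne0$. This contradicts (20). So $\hat f=0$.

The non-negative operator $B$ is thus injective. So is $B^{\otimes d}$, and the last assertion follows from (7). $\square$

**Remark 3.7.** In the $1$-dependent sequence of [3], Example 2.1, the function $f(x)=x^2-1$ satisfies $f(X_t)=\xi_t-\xi_{t-1}$ with i.i.d. Bernoulli variables $\xi_t$. There $\Gamma(f,f)=0$, and $V_n(f\otimes f)=(\xi_n-\xi_0)^2/n^2$. So neither Theorem 3.6 nor the bound $n^{m/2}$ on the scaling holds for general weakly dependent sequences.

## 4. The use of the decomposition (4) for general kernels

For $g\in\mathcal H_m$ let $\mathcal T(g)$ be the set of $\mathbf j\ne\mathbf 0$ for which $g_{\mathbf j}$ does not vanish almost everywhere. By (4), this set is empty only if $g$ is almost everywhere constant.

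**Theorem 4.1.** *Let Assumption 2.1 hold, and let $g\in\mathcal H_m$ be symmetric.*

(i) *Jointly for all $\mathbf j\in\{0,\dots,K,*\}^m$,*
$$\frac{U_n(g^{[\mathbf j]})}{b_{n,\mathbf j}}\xrightarrow{\ d\ }\Lambda_{\mathbf j}:=J(g_{\mathbf j})\prod_{i:\,j_i\ne*}Z_{j_i}.$$

(ii) *Let $g$ not be almost everywhere constant, and put $b_n:=\max_{\mathbf j\in\mathcal T(g)}b_{n,\mathbf j}$. If $\ell$ has a limit in $(0,\infty)$, or if $\beta$ is irrational, then $\theta_{\mathbf j}:=\lim b_{n,\mathbf j}/b_n$ exists for all $\mathbf j\in\mathcal T(g)$, and*
$$\frac{U_n(g)-V_g(F)}{b_n}\xrightarrow{\ d\ }\Lambda:=\sum_{\mathbf j\in\mathcal T(g)}\theta_{\mathbf j}\Lambda_{\mathbf j}.$$
*The law of $\Lambda$ has a Lebesgue density. For other $\ell$ and $\beta$, the same holds along every subsequence on which the limits $\theta_{\mathbf j}$ exist.*

(iii) *Let $g$ be polynomially bounded. Then (i) also holds for $V_n$, with $J^V$ in place of $J$. So does (ii), provided that $m\le2$ or that $g$ is continuous. In all these statements, for both $U_n$ and $V_n$, the moments of every order converge.*

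**Remark 4.2.** (i) Every subsequence has a further subsequence on which the $\theta_{\mathbf j}$ exist. So $b_n$ is the exact order of $U_n(g)-V_g(F)$ for every $\ell$ allowed by Assumption 2.1.

(ii) Every order $b_{n,\mathbf j}$ with $\mathbf j\ne\mathbf0$ occurs. Take the symmetrization of $A_{j_1}\otimes\dots\otimes A_{j_m}$, with $A_*:=A_{K+1}$.

(iii) Since no smoothness is needed, (i) and (ii) also apply to bounded kernels of transformed observations $\phi(X_t)$, for any measurable map $\phi$.

The proof needs two more lemmas.

**Lemma 4.3.** *For every $g\in\mathcal H_m$, symmetric or not, and every $\mathbf j$,*
$$S_n(g^{[\mathbf j]})=S_n(g_{\mathbf j})\prod_{i:\,j_i\ne*}S_n(A_{j_i})+o_{\mathbb P}(n^mb_{n,\mathbf j})=O_{\mathbb P}(n^mb_{n,\mathbf j}).$$
*For polynomially bounded $g$, both estimates hold in every $L^q$.*

*Proof.* We use induction on $m$. The second estimate follows from the first by Theorems 3.3 and 3.5. The first is trivial for $m=1$.

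Multiplying out the product gives $S_n(g^{[\mathbf j]})+\sum_\pi S_n(H_\pi)$. Here $\pi$ runs over the partitions of $\{1,\dots,m\}$ that have at most one starred index in each block and at least one block that is not a singleton. The kernel $H_\pi$ arises from $g^{[\mathbf j]}$ by identifying the variables within each block.

The kernel $H_\pi$ is the product of $g_{\mathbf j}$ and a polynomial, so it lies in $\mathcal H_{|\pi|}$, where $|\pi|<m$. Each of its non-zero components has the index $j_i$ at every singleton $\{i\}$. If $\pi$ has $k$ other blocks, the induction hypothesis gives
$$S_n(H_\pi)=O_{\mathbb P}\Big(n^k\prod_{\{i\}\in\pi}nb_{n,j_i}\Big).$$

Now $nb_{n,*}=\sqrt n$, while $nb_{n,j}/\sqrt n\to\infty$ for $j\ne*$. Every block $E$ with $|E|\ge2$ contains an unstarred index, so $n=o(\prod_{i\in E}nb_{n,j_i})$. Hence $S_n(H_\pi)=o_{\mathbb P}(n^mb_{n,\mathbf j})$. With Hölder's inequality, the same induction gives the $L^q$-version. $\square$

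**Lemma 4.4.** *Given $W([0,1])$ and $G'$, the vector $(Z_1,\dots,Z_K)$ almost surely has an absolutely continuous conditional law.*

*Proof.* Let $K'$ be the largest $j$ with $jD<1$. By the independence properties in Section 2, it suffices to show that $(W([0,1]),Z_1,\dots,Z_{K'})$ has a density. A vector with components in a finite sum of Wiener chaoses has a density unless some non-zero polynomial vanishes on it almost surely; see Nourdin, Nualart and Poly [17], Theorem 3.1.

Suppose there is such a polynomial. Give its variables the weights $1,1,2,\dots,K'$, and let $H_0\ne0$ be its part of highest weighted degree $e$. Project the polynomial relation onto the $e$th chaos, and integrate the resulting kernel against $\psi^{\otimes e}$, where $\psi$ is bounded with compact support. The product formula for multiple integrals gives $H_0(\Phi(\psi))=0$, where
$$\Phi(\psi):=\Big(\int_0^1\psi,\ \int_0^1\mathcal I\psi,\ \dots,\ \int_0^1(\mathcal I\psi)^{K'}\Big),\qquad\mathcal I\psi(v):=\int(v-u)_+^{-\beta}\psi(u)\,du.$$

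We claim that the differential of $\Phi$ at $\psi_0:=\mathbf 1_{[0,1]}$ is onto. Let $(z_0,\dots,z_{K'})$ be orthogonal to its range, and put $Q:=\sum_{j\ge1}jz_j(\mathcal I\psi_0)^{j-1}$ on $[0,1]$. Then
$$z_0\mathbf 1_{[0,1]}(u)+\int_0^1(v-u)_+^{-\beta}Q(v)\,dv=0\qquad\text{for almost all }u.$$
The integral is continuous in $u$, so $z_0=0$. Taking $u<0$ and using (16) gives $Q=0$. Since $\mathcal I\psi_0(v)=v^{1-\beta}/(1-\beta)$ on $[0,1]$, all $z_j$ vanish. This proves the claim.

The range of $\Phi$ therefore contains an open set. This forces $H_0=0$, a contradiction. $\square$

*Proof of Theorem 4.1.* (i) Combine Lemma 4.3, Theorem 3.5 and the Continuous Mapping theorem.

(ii) If $\ell$ has a limit in $(0,\infty)$, each $b_{n,\mathbf j}$ is asymptotically a constant times a power of $n$ times a power of $\log n$. If $\beta$ is irrational, two orders either coincide or have different exponents. In both cases the $\theta_{\mathbf j}$ exist. The convergence follows from (4) and (i).

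Collect the terms of $\Lambda$ according to the monomial $Z^\mu=Z_1^{\mu_1}\cdots Z_K^{\mu_K}$. This gives $\Lambda=\sum_\mu\Xi_\mu Z^\mu$, where the $\Xi_\mu$ are functions of $G$. Suppose that $\Lambda$ is almost surely constant. The zero set of a non-zero polynomial is a Lebesgue null set. So Lemma 4.4 implies that $\Xi_0$ is constant and that $\Xi_\mu=0$ for $\mu\ne0$.

At least one $\theta_{\mathbf j}$ equals $1$. Let $\mu$ belong to such a $\mathbf j$. An index is determined up to permutation by $\mu$ and its number $d$ of stars. Permuted indices have the same $\theta_{\mathbf j}$ and the same symmetric kernel $g_{\mathbf j}$.

Take the largest $d$ that occurs with this $\mu$ and a positive $\theta_{\mathbf j}$. By (8), the component of $\Xi_\mu$ in the $d$th chaos is a positive multiple of $I_d(g_{\mathbf j})$. It is not zero, by Theorem 3.6. If $\mu=0$, then $d\ge1$ because $\mathbf j\ne\mathbf0$. In either case we have a contradiction.

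Thus $\Lambda$ is a non-constant element of a finite sum of Wiener chaoses. Every such variable has a density; see Shigekawa [20].

(iii) For $V$-statistics the factorization is exact:
$$V_n(g^{[\mathbf j]})=V_n(g_{\mathbf j})\prod_{i:\,j_i\ne*}n^{-1}S_n(A_{j_i}).$$
Let $h=g_{\mathbf j}$ have degree $d$. Then $n^dV_n(h)=\sum_\pi S_n(h_\pi)$, where $\pi$ runs over all partitions of $\{1,\dots,d\}$ and $h_\pi$ is the restriction of $h$ to the corresponding diagonal.

Let $\pi$ have $d'$ singletons and $k$ other blocks. Then $h_\pi$ is $K$-degenerate in the singleton variables. By (4) and Lemma 4.3,
$$S_n(h_\pi)=n^kS_n\Big(\int h_\pi\,dF^{\otimes k}\Big)+o(n^{k+d'/2})$$
in every $L^q$, where the integral is over the $k$ other variables. We have $k+d'/2\le d/2$, with equality only if all $k$ blocks are pairs. So in the limit each pair of variables receives the additional trace $\int h(x,x,\cdot)\,dF(x)$. Theorem 3.5 gives $n^{d/2}V_n(h)\to J^V(h)$, jointly with the other variables. This proves (i) for $V_n$.

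For (ii) we must check that the components with $\mathbf j\notin\mathcal T(g)\cup\{\mathbf0\}$ do not matter. If $g$ is continuous, they are continuous and so vanish identically. If $m\le2$, their $V$-statistics vanish almost surely, except possibly for $\mathbf j=(*,*)$. That one is $O(n^{-1})$ in every $L^q$, and $n^{-1}=o(b_n)$ when $(*,*)\notin\mathcal T(g)$. The density argument is unchanged, because $J^V(h)$ and $J(h)$ have the same component in the $d$th chaos.

Finally, all normalized statistics are bounded in every $L^q$, so their moments converge. $\square$

We close with three examples. The first has a discontinuous kernel of degree three.

**Example 4.5 (Triples test).** The test for symmetry about an unknown center of Randles *et al.* [18] uses the symmetrization $g$ of $\operatorname{sgn}(x_1+x_2-2x_3)$. Suppose that $\varphi\ge0$, as for Gaussian or Laplace innovations. Let $\Psi(y):=\mathbb E[\operatorname{sgn}(\xi_1+\xi_2-2\xi_3+y)]$ with independent $\xi_i\sim F$. Then $\Psi$ is odd, and Fourier inversion gives
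$$c:=-\Psi'''(0)=\frac1\pi\int u^2\chi(u)^2\chi(2u)\,du>0.$$

The $g_{\mathbf j}$ without stars are Taylor coefficients of the symmetrization of $\Psi(y_1+y_2-2y_3)$. Its terms of degree at most two vanish, and its cubic term is
$$\frac c3\sum_iy_i^3-\frac c2\sum_{i\ne k}y_i^2y_k+2c\,y_1y_2y_3.$$
For $\beta<2/3$, Theorem 4.1 therefore gives
$$\alpha_n^3\,U_n(g)\xrightarrow{\ d\ }c\,(Z_3-3Z_1Z_2+2Z_1^3).$$
For $\beta=2/3$ the scaling is $(n/\log n)^{1/2}$, and the limit is the normal variable $cZ_3$. For $\beta>2/3$ we have $K\le2$ and $c_3(g_{(*,0,0)})=2c\ne0$. Then $\sqrt n\,U_n(g)$ converges to $3G(g_{(*,0,0)})$, which has positive variance.

**Example 4.6 (Goodness-of-fit test, scaling sequences $(\alpha_n^4)$ and $(n)$).** Let $\varepsilon_0$ be symmetric, let $F_+$ be the df of $|X_0|$, and put $u_v(x):=\mathbf 1_{\{|x|\le v\}}-F_+(v)$. The Cramér–von Mises statistic of the absolute values is $V_n(g)$ with $g=\int u_v\otimes u_v\,dF_+(v)$. Here $c_0(u_v)=c_1(u_v)=0$ and $c_2(u_v)=2p'(v)$. For $\beta\le3/4$ we obtain
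$$b_{n,2}^{-2}\,V_n(g)\xrightarrow{\ d\ }Z_2^2\int p'(v)^2\,dF_+(v).$$
The scaling is $\alpha_n^4$ for $\beta<3/4$ and $n/\log n$ for $\beta=3/4$. For $\beta>3/4$ the kernel is $K$-degenerate, and $nV_n(g)$ converges to $J^V(g)$. The approach of [3] reaches the scaling $\alpha_n^4$ only for $\beta<5/8$.

The test for symmetry in [3], Example 4.9, for which the scaling $\alpha_n^4$ is stated there, behaves differently. Its kernel $\operatorname{sgn}(x_1x_2)(|x_1|\wedge|x_2|)$ has $g_{(1,1)}=4\int_0^\infty p^2>0$, so its exact scaling is $\alpha_n^2$. The discrepancy comes from the sign of the anti-diagonal part of the measure $dg$, which should be positive.

**Example 4.7 (Dependent factors in the limit).** Let $\beta>3/4$, and let $g$ be the symmetrization of $x_1(x_2^2-\mathbb E[X_0^2])$. Then
$$\sqrt n\,\alpha_nU_n(g)\xrightarrow{\ d\ }Z_1G(A_2),\qquad\mathbb E[Z_1G(A_2)]=\frac{\mathbb E[\varepsilon_0^3]\sum_sa_s^2}{(1-\beta)(2-\beta)}.$$
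The two normal factors are thus correlated whenever $\mathbb E[\varepsilon_0^3]\ne0$. A dependence of this kind was found for polynomial-form processes in [2]. It is the reason why Lemma 4.4 has to condition on $W([0,1])$.
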